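# The Value of Saved Tokens in Low-Rate Control with Token Bucket Specification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that transmits under a token bucket specification can save tokens and spend them after a disturbance. We determine what these savings are worth when the actuator is a zero-order hold and the time $T$ needed to earn one transmission is long. The plant is linear and unstable, has no eigenvalue on the unit circle, and satisfies a nonresonance condition, which we prove for almost every such plant. With a single input and $\kappa$ saved transmissions, the optimal worst-case quadratic cost after an impulsive disturbance is $\prod_{i>\kappa}|\lambda_i|^{2T}$ up to factors polynomial in $T$. Here, $\lambda_1,\lambda_2,\dots$ are the unstable eigenvalues, ordered by decreasing modulus. We give the corresponding formula for any number of inputs and any bucket level. For a change between equilibria, the cost is instead at most linear in $T$. For several disturbances at unknown times, we show that savings must be rationed, and we characterize which whole-number rations can be guaranteed simultaneously. Finally, we obtain the rate at which the recoverable region of a nonlinear plant shrinks under small constraint sets, provided that its linearization is uniformly nonresonant and has real unstable eigenvalues of distinct moduli.

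## 1. Introduction

In a Networked Control System (NCS), a traffic specification (TS) limits when the controller may update the actuator. The token bucket TS, brought into control by Linsenmayer and Allgöwer (2018), lets unused transmission rights accumulate up to a fixed capacity. A loop that communicates little in quiet phases can then answer a disturbance with a burst of updates.

Wildhagen et al. (2019) combined this TS with rollout control. Under suitable conditions, their controller is never worse than periodic control and is strictly better if one additional transmission has been saved; see also Wildhagen et al. (2021, Theorems 3 and 4). Jaumann et al. (2019) added a cost on the bucket level which makes the bucket refill after the plant has converged, and they observed clear performance gains in simulation. These results do not quantify the gain. In particular, they do not say how many tokens are worth saving, or how many should be spent at once.

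We answer both questions for unstable plants at low transmission rates. Call the tokens needed for one transmission a *credit*, and let $T$ be the time needed to earn one. For linear plants without eigenvalues on the unit circle that satisfy a generic nonresonance condition, we prove the following.

- After one disturbance, the optimal worst-case cost with $\kappa$ credits is $\exp(2TE(\kappa)+O(\log T))$, where $E$ is explicit and piecewise linear. With $m$ inputs, each credit removes the $m$ largest remaining unstable eigenvalues from $E$. The rollout controller of Jaumann et al. (2019) attains this exponent under suitable tuning.
- For a change between equilibria, missing credits act as a dead time. If $m$ divides the number $n$ of unstable eigenvalues, this dead time is $\max\{n/m+1-\kappa,0\}T+O(\log T)$.
- Exponents $E(\kappa_1)\le\dots\le E(\kappa_K)$ against $1,\dots,K$ disturbances, with nonincreasing integers $1\le\kappa_i\le\lceil n/m\rceil$, can be guaranteed simultaneously if and only if $\sum_i\kappa_i\le\kappa$. For $\kappa\le\lceil n/m\rceil$, a controller that is optimal for one disturbance loses the entire exponential benefit of its savings against two.

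Under a stronger assumption on the linearization, $E$ also governs the recoverable region of a nonlinear plant with small constraint sets.

The closest technical precedent comes from Kalman filtering with packet loss. Mo and Sinopoli (2010, Lemmas 5 and 6) use cofactors to bound an inverse observability Gramian from above by a product of eigenvalues raised to successive sampling gaps. Their bound applies to non-degenerate systems when all gaps tend to infinity. We use the same cofactor idea. Our problem, however, needs matching lower bounds, the sharp exponent for several inputs, and estimates that hold for all schedules, including bursts and state-dependent schedules. Eigenvalue ratios that are roots of unity play a special role in intermittent filtering (Park and Sahai, 2013), and they do so here as well. The product of all unstable eigenvalues, which appears for a single input and an empty bucket, is familiar from quantized control (Elia and Mitter, 2001).

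Section 2 introduces the setup. Section 3 treats a single disturbance or set point change, Section 4 several disturbances, and Section 5 nonlinear plants. Section 6 gives examples and Section 7 concludes.

We write $\mathbb I$ for the integers, $(s)_+=\max\{s,0\}$, $\|x\|_Q^2=x^\top Qx$, and $\mathbf e_i$ for the unit vectors. The letter $C$ denotes positive constants that may change from line to line. These constants and those in $O(\cdot)$ depend only on the plant and the cost matrices, never on the bucket.

## 2. Problem Setup

### 2.1 Plant and Network

Consider the plant
$$x(k+1)=Ax(k)+Bu(k)+w(k+1),\qquad x(k)\in\mathbb R^{n_p},\ u(k)\in\mathbb R^m,\tag{1}$$
with the cost
$$J=\sum_{k\ge0}\|x(k)\|_Q^2+\|u(k)\|_R^2,\qquad Q,R>0.$$
If a transmission takes place at time $k$, then $\gamma(k)=1$ and $u(k)$ is free. Otherwise, $\gamma(k)=0$ and $u(k)=u(k-1)$. The token bucket TS requires
$$\beta(k+1)=\min\{\beta(k)+g-\gamma(k)c,\ b\}\ge0,\tag{2}$$
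with integers $1\le g\le c\le b$ and $0\le\beta(0)\le b$. We set
$$T=c/g,\qquad q=\lceil T\rceil,\qquad \kappa=\beta(0)/c.$$
Throughout, $T\ge2$, so constant factors can be absorbed into $T^C$.

A *controller* is any deterministic rule that chooses $\gamma(k)$ and $u(k)$ from $x(0),\dots,x(k)$ and always fulfills (2). For a given controller, let $J_i$ be the supremum of $J$ over all disturbances with $\|w(k)\|\le1$ that are nonzero at no more than $i-1$ instants $k\ge1$, where $x(0)=w(0)$ and $u(-1)=0$. Thus, $J_i$ is the worst-case cost of $i$ impulsive disturbances, the first of which occurs at time $0$.

A *schedule* $t$ is a sequence of integers $0\le t_1<t_2<\dots$ outside of which the input does not change. Since $\beta(t_j+1)\le\beta(0)+(t_j+1)g-jc$, the transmission times satisfy, for any $\rho\ge0$,
$$\beta(k)\ge\beta(0)-\rho c\ \text{ for all }k\quad\Longrightarrow\quad t_j\ge(j-\rho)_+T-1\ \text{ for all }j.\tag{3}$$
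If there are only finitely many transmissions, we append instants late enough to preserve this bound. The premise of (3) always holds for $\rho=\kappa$.

Transmitting whenever possible causes no overflow and gives the earliest schedule
$$t_j^*=\max\{j-1,\ \lceil(j-\kappa)T\rceil-1\}\le(j-\kappa)_+T+j.\tag{4}$$

### 2.2 The Cost Exponent

**Assumption 1.** The matrix $A$ has no eigenvalue on the unit circle and $n\ge1$ eigenvalues outside of it.

Order these as $|\lambda_1|\ge\dots\ge|\lambda_n|>1$, with multiplicity, and set
$$a_i=\log|\lambda_i|,\qquad\nu=\lceil n/m\rceil,\qquad\alpha_j=a_{(j-1)m+1}\ \ (j\le\nu),\qquad\alpha_{\nu+1}=0.$$
Define
$$E(\kappa)=\sum_{j=1}^\nu(\alpha_j-\alpha_{j+1})(j-\kappa)_+ .$$
At integers, $E(\kappa)=\sum_{j>\kappa}\alpha_j$. The function has slope $-\alpha_j$ on $(j-1,j)$ and vanishes for $\kappa\ge\nu$.

For a schedule, with $t_0=0$, define
$$\Phi(t)=\sum_{j=1}^\nu\alpha_j(t_j-t_{j-1})=\sum_{j=1}^\nu(\alpha_j-\alpha_{j+1})t_j\ \ge\ \alpha_\nu t_\nu .$$
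Then (3) and (4) give, respectively,
$$\Phi(t)\ge TE(\rho)-C,\qquad\Phi(t^*)\le TE(\kappa)+C.\tag{5}$$

## 3. The Value of Tokens for a Single Event

### 3.1 Preliminaries

Split the state into a stable part $x_s$ and an unstable part $x_u=\Pi x\in\mathbb C^n$, with dynamics $(A_s,B_s)$ and $(A_u,B_u)$. Take $A_u$ in upper triangular Jordan form with diagonal $\lambda_1,\dots,\lambda_n$. Let
$$G=(A_u-I)^{-1}B_u,\qquad z(k)=x_u(k)+Gu(k-1),\qquad d(k)=u(k)-u(k-1).$$
In the absence of disturbances,
$$z(k+1)=A_u\big(z(k)+Gd(k)\big).$$

Given a schedule, enumerate the scalar input changes by $p=(j-1)m+l$ with $1\le l\le m$, and set
$$s_p=t_j,\qquad l_p=l,\qquad d_p=\mathbf e_l^\top d(t_j),\qquad v_p=A_u^{-s_p}G\mathbf e_l .$$
A bounded input produces a bounded trajectory if and only if
$$z(0)+\sum_{p\ge1}v_pd_p=0,\tag{6}$$
and in this case
$$z(k)=-\sum_{j:\,t_j\ge k}A_u^{k-t_j}Gd(t_j).\tag{7}$$

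Let $W=[v_1\ \cdots\ v_n]$. Let $W'$ be $W$ without its first row and last column, with $\det W'=1$ if $n=1$. We normalize the two determinants as
$$D_0(t)=\det W\prod_{p=1}^n\lambda_p^{s_p},\qquad D_1(t)=\det W'\prod_{p=1}^{n-1}\lambda_{p+1}^{s_p}.$$

**Assumption 2 (nonresonance).** There is a $C$ such that $|D_0(t)|,|D_1(t)|\ge(2+t_\nu)^{-C}$ for all schedules.

The following stronger version is needed only in Section 5.

**Assumption 3 (uniform nonresonance).** The $\lambda_i$ are real with distinct moduli, and $|D_0|$ and $|D_1|$ are bounded away from zero over all schedules.

**Lemma 1.** *Among the pairs $(A,B)$ that satisfy Assumption 1, the following holds.*

1. *Lebesgue-almost every pair satisfies Assumption 2.*
2. *Almost every pair with real unstable eigenvalues satisfies Assumption 3.*
3. *Every stabilizable single-input pair with positive unstable eigenvalues satisfies Assumption 2. It satisfies Assumption 3 if these eigenvalues are distinct.*

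*Proof.* 1) Outside a closed null set, the eigenvalues are simple and have distinct moduli, apart from conjugate pairs. Locally, the eigenvectors can be chosen analytically. The map from $(A,B)$ to the numbers $\lambda_i$ and $G_{il}$, keeping one row from each conjugate pair, is then a submersion. It therefore suffices to exclude a null set of these numbers. Write the nonreal ones as a modulus times a phase. By a countable decomposition, we may assume that each variable ranges over the unit circle or over a compact interval not containing zero.

Fix $t_1,\dots,t_\nu$ and let $\omega=2+t_\nu$. Both $\det W$ and $\det W'$ are Laurent polynomials in our variables, with at most $n!$ terms and exponents of size $O(\omega)$. The pairs $(s_p,l_p)$ are distinct, so different permutations in the Leibniz formula give different monomials. We claim that, outside a set of measure $C\omega^{-\nu-1}$, the modulus of each determinant is at least $\omega^{-C}$ times that of its diagonal term.

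First, let $P(\xi)$ be a Laurent polynomial in one variable with these bounds on its terms and exponents, and select one of its terms. For each other exponent $h$, apply the operator $\xi\,\frac{d}{d\xi}-h$. This produces a chain $P_0=P,P_1,\dots$ of at most $n!$ polynomials, the last of which is a nonzero integer multiple of the selected term. If $\xi$ has distance at least $\omega^{-\nu-2}$ from all zeros of the $P_j$, then factorization gives $|\xi P_j'/P_j|\le\omega^C$. Hence, $|P_{j+1}(\xi)|\le\omega^C|P_j(\xi)|$, and $|P(\xi)|$ is at least $\omega^{-C}$ times the modulus of the selected term. There are $O(\omega)$ zeros, so the excluded set has measure $O(\omega^{-\nu-1})$, independently of the coefficients.

In several variables, apply this argument to the first variable, then to the coefficient of the selected power as a polynomial in the second variable, and so on. Fubini's theorem gives the claim.

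At most $\omega^{\nu-1}$ tuples $(t_1,\dots,t_\nu)$ share a value of $t_\nu$, so the exceptional measures are summable. By the Borel–Cantelli lemma, almost every plant satisfies the bound for all but finitely many tuples. Almost everywhere, no determinant and no entry of $G$ vanishes. Enlarging $C$ thus covers the remaining tuples.

2) For diagonal $A_u$, the term of $D_0$ that belongs to a permutation $\pi$ is
$$\pm\prod_{i}G_{i,l_{\pi(i)}}\ \prod_{k\ge0}\frac{\prod_{i:\,s_i>k}\lambda_i}{\prod_{i:\,s_{\pi(i)}>k}\lambda_i}.\tag{8}$$
In each quotient, the two index sets have equal size, and the numerator contains the eigenvalues of smallest modulus. If the moduli are distinct, then either the sets coincide or the quotient has modulus at most a fixed $\vartheta<1$.

Suppose that $D_0\to0$ along a sequence of schedules. Pass to a subsequence on which each of the first $\nu$ gaps is constant or tends to infinity. By (8), $D_0$ converges to a product of normalized determinants of diagonal blocks of $W$, separated at the diverging gaps. There are countably many such block determinants, and each is a nonzero Laurent polynomial. For almost every plant none of them vanishes, which is a contradiction. The same argument applies to $D_1$.

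3) With $F=A_u^{-1}$, the bialternant formula gives
$$\det W=\mathcal S(\lambda_1^{-1},\dots,\lambda_n^{-1})\,\det[G\ \ FG\ \cdots\ F^{n-1}G],$$
where $\mathcal S$ is the Schur polynomial of the partition $(t_n-n+1,\dots,t_2-1,t_1)$. The identity extends from diagonalizable $F$ to all $F$ by continuity. The polynomial $\mathcal S$ is symmetric, has nonnegative integer coefficients, and contains the monomial of its partition (Macdonald, 1995, Chapter I). Its value is therefore at least $\prod_i\lambda_i^{-(t_i-i+1)}$. The last determinant is nonzero by stabilizability, so $|D_0|\ge1/C$. Deleting the first coordinate leaves a controllable quotient system, for which the same argument bounds $D_1$. $\square$

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold. For every schedule and all $i\le n<p$,*
$$\|W^{-1}\|\le(2+t_\nu)^Ce^{\Phi(t)},\qquad|(W^{-1})_{n1}|\ge(2+t_\nu)^{-C}e^{\Phi(t)},\tag{9}$$
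$$|(W^{-1}v_p)_i|\le(2+s_p)^Ce^{-a_n(s_p-s_i)}.\tag{10}$$

*Proof.* The Jordan form gives $|(v_p)_i|\le(2+s_p)^Ce^{-a_is_p}$. The $a_i$ are nonincreasing and the $s_p$ are nondecreasing. By the rearrangement inequality, a minor with rows $i_1<\dots<i_r$ and columns $p_1<\dots<p_r$ has modulus at most
$$(2+s_{p_r})^C\exp\Big(-\sum_{h=1}^ra_{i_h}s_{p_h}\Big).$$
For every $(n-1)$-minor of $W$, the sum is at least $\sum_{h<n}a_{h+1}s_h$. Moreover, with $s_0=0$,
$$\sum_{h\le n}a_hs_h-\sum_{h<n}a_{h+1}s_h=\sum_{h\le n}a_h(s_h-s_{h-1})=\Phi(t).$$
Cramer's rule and the lower bound on $D_0$ give the first inequality in (9). The lower bound on $D_1$ and the upper bound on $\det W$ give the second.

For (10), replace $v_i$ by $v_p$ and sort the columns. The sum in the exponent increases by
$$\sum_{h=i}^{n-1}a_h(s_{h+1}-s_h)+a_n(s_p-s_n)\ge a_n(s_p-s_i).$$
Cramer's rule completes the proof. $\square$

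The next lemma provides one disturbance that is costly for all schedules at once. The controller therefore cannot escape the bound by choosing its schedule after seeing the disturbance.

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold. For all $x^-$ and $u^-$, there is a $w$ with $\|w\|\le1$ and the following property. Every undisturbed trajectory from $x(0)=x^-+w$, $u(-1)=u^-$, with any schedule $t$, satisfies*
$$J+\|u^-\|_R^2\ge(2+t_\nu)^{-C}e^{2\Phi(t)}.$$
*In particular, if the premise of (3) holds, then $J+\|u^-\|_R^2\ge T^{-C}e^{2TE(\rho)}$.*

*Proof.* Let $y_t$ be the last row of $W^{-1}$, and draw $w$ uniformly from the unit ball. Since $\Pi$ has full row rank, the real or the imaginary part of $y_t\Pi$ has norm at least $\|y_t\|/C$. Hence, $|y_tz(0)|\le\varepsilon\|y_t\|$ has probability at most $C\varepsilon$, regardless of $x^-$ and $u^-$.

Take $\varepsilon=\varepsilon_0(2+t_\nu)^{-\nu-1}$ with a small constant $\varepsilon_0$. Summed over all tuples $(t_1,\dots,t_\nu)$, these probabilities are less than one. By (9), some $w$ thus satisfies
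$$|y_tz(0)|\ge(2+t_\nu)^{-C}e^{\Phi(t)}\quad\text{for all schedules }t.$$
If $J<\infty$, then (6) and (10) give
$$|y_tz(0)|\le|d_n|+\sum_{p>n}|y_tv_p||d_p|\le(2+t_\nu)^C\sup_p|d_p|.$$
The first claim follows because $|d_p|^2\le C(J+\|u^-\|_R^2)$. The second follows from (5) and $t_\nu\le\Phi(t)/\alpha_\nu$, since $(2+\phi/\alpha_\nu)^{-C}e^{2\phi}$ is increasing for large $\phi$. $\square$

**Lemma 4.** *Suppose that Assumptions 1 and 2 hold. There is a constant $C_1$ such that the following is true whenever $t_\nu\le2\nu T$ and $t_{\nu+1}-t_\nu\ge C_1\log T$. For all $x(0)$ and $u(-1)$, some input changes only at $t_1,\dots,t_{\nu+1}$, vanishes from $t_{\nu+1}$ on, drives $x$ to zero, and satisfies*
$$\|(d_1,\dots,d_{\nu m})\|\le2\|W^{-1}\|\|z(0)\|+\|u(-1)\|/T.\tag{11}$$
*If $u(-1)=0$, its cost is at most $(2+t_{\nu+1})^Ce^{2\Phi(t)}\|x(0)\|^2$.*

*Proof.* Put $\mathbf d=(d_1,\dots,d_n)^\top$ and $d_p=0$ for $n<p\le\nu m$. Define the matrix $S$ by $S\mathbf e_p=\mathbf e_{l_p}$. The input vanishes after the last transmission if $d(t_{\nu+1})=-u(-1)-S\mathbf d$. With $H=W^{-1}A_u^{-t_{\nu+1}}G$, equation (6) becomes
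$$(I-HS)\mathbf d=-W^{-1}z(0)+Hu(-1).$$
This system is real, because $z(0)$ and all $v_p$ lie in the real $n$-dimensional space $\Pi\mathbb R^{n_p}$. By (10), $\|H\|\|S\|\le1/(2T)$ if $C_1$ is large. Hence, there is a unique solution, and it satisfies (11).

If $u(-1)=0$, then (7) and the stability of $A_s$ bound the trajectory by $C(\|\mathbf d\|+\|x(0)\|)$. After $t_{\nu+1}$, both $u$ and $x_u$ vanish and $x_s$ decays geometrically. The cost bound follows from (9). $\square$

### 3.2 Impulsive Disturbances

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Then, uniformly in $b$ and $\kappa$,*
$$\log\inf_{\text{controllers}}J_1=2TE(\kappa)+O(\log T).$$

*Proof.* The lower bound is Lemma 3 with $\rho=\kappa$. For the upper bound, choose
$$t_j=t_j^*\ \ (j\le\nu),\qquad t_{\nu+1}=\max\{t_{\nu+1}^*,\ t_\nu^*+\lceil C_1\log T\rceil\}.\tag{12}$$
Delaying the last transmission preserves the TS, and $t_{\nu+1}=O(T)$. Lemma 4 and (5) give the claim. $\square$

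The rollout controller of Jaumann et al. (2019, Section 2) minimizes the cost over $N$ steps plus the terminal cost $V_{f,p}(x)+\sigma(b^2-\beta^2)$. It applies the first $M\le N$ inputs, where $M$ is a multiple of $q$. We take the whole state space as the terminal region of the plant, so the terminal constraint is met whenever $\beta(N)\ge c-g$. For $V_{f,p}$ we take the optimal cost under $q$-periodic transmission, which is finite by Lemma 4.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, that $T\notin\mathbb I$ is sufficiently large, and that $N\ge(\nu+3)q$. Then this rollout controller satisfies $J_1\le T^Ce^{2TE(\kappa)}+\sigma b^2$.*

*Proof.* The input of Theorem 1 makes its last transmission more than $q$ steps before time $N$, so it meets the terminal constraint. Since it is zero afterwards, $V_{f,p}(x(N))$ is at most its remaining cost. The optimal value at time $0$ thus obeys the stated bound.

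By the proof of Theorem 1 in Jaumann et al. (2019), the terminal controller decreases the terminal cost over $M$ steps by at least the accumulated stage cost. Appending it to the shifted optimizer gives the same decrease for the optimal value. Summing these inequalities bounds the closed-loop cost by the initial optimal value. $\square$

### 3.3 Set Point Changes

Now let the plant rest at an equilibrium $\bar x=A\bar x+B\bar u$ with $\|\bar u\|=1$, and let the origin be the new set point. Thus, $x(0)=\bar x$ and $u(-1)=\bar u$, and no disturbance acts. Write $\bar\ell=\|\bar x\|_Q^2+\|\bar u\|_R^2$, and let $J_{\rm sp}$ be the infimum of $J$ under the TS.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Then*
$$(\lfloor n/m\rfloor+1-\kappa)_+T\bar\ell-C\log T\ \le\ J_{\rm sp}\ \le\ (\lceil n/m\rceil+1-\kappa)_+T\bar\ell+C\log T.$$
*If $\kappa\ge\nu+1$, then both $J_{\rm sp}$ and $\inf J_1$ are bounded independently of $T$.*

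*Proof.* At an equilibrium, $z(0)=0$. Use the schedule (12). By (11), $u(k)=\bar u+O(1/T)$ for $k<t_{\nu+1}$. For these $k$, equation (7) and the stability of $A_s$ give
$$x(k)=\bar x+O(1/T+\vartheta^{t_{\nu+1}-k})$$
with some $\vartheta<1$. The cost is therefore $\bar\ell\,t_{\nu+1}+O(1)$. Since $t_{\nu+1}\le(\nu+1-\kappa)_+T+C\log T$, the upper bound follows.

For the lower bound, let $\tau=(\lfloor n/m\rfloor+1-\kappa)T-1$. We may assume that $\tau>0$ and $J\le CT$, so that $|d_p|\le C\sqrt T$. By (3), $s_p\ge\tau$ for all $p>n$.

Let $L=C_2\log T$ with $C_2$ large. If $s_i\le\tau-L$, then $i\le n$, and (6) and (10) give
$$|d_i|\le C\sqrt T\sum_{p>n}(2+s_p)^Ce^{-a_n(s_p-s_i)}\le T^Ce^{-a_nL}\le1/T.$$
Hence, $u$ and $x_s$ stay within $O(1/T)$ of their initial values until time $\tau-L$. For $k\le\tau-2L$, the changes up to time $\tau-L$ contribute $O(1/T)$ to (7), and the later ones contribute $O(\sqrt Te^{-a_nL/2})=O(1/T)$. Each of these instants thus costs $\bar\ell-O(1/T)$, which proves the lower bound.

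Finally, invertibility of $W$ for $t_j=j-1$ implies that $[B_u\ \cdots\ A_u^{\nu-1}B_u]$ has rank $n$. If $\kappa\ge\nu+1$, then $\nu$ consecutive transmissions steer $x_u$ to zero and one more sets $u=0$. This input does not depend on $T$. $\square$

**Remark 1.** The proof explains the dead time. A large change of the held input excites the unstable modes, and the bucket allows no timely correction. The excitation must be cancelled in advance by small preparatory changes, and every transmission carrying such a change costs a full credit.

### 3.4 Additional Direct Link

Jaumann et al. (2019, Section 4) also consider a direct link that offers a free transmission every $q$ steps. The bucket is frozen at these instants. Let the first one occur $k_0\in\{0,\dots,q-1\}$ steps after the disturbance. Let $\tau_1\le\tau_2\le\dots$ list, with multiplicity, the numbers $k_0/T+j-1$ and $(j-\kappa)_+$ for $j\ge1$.

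**Corollary 2.** *Suppose that Assumptions 1 and 2 hold. With the direct link, Theorem 1 holds with $E(\kappa)$ replaced by $\sum_{j\le\nu}(\alpha_j-\alpha_{j+1})\tau_j$.*

*Proof.* Only $O(1)$ direct instants occur while the bucket evolves for $O(T)$ steps. Hence, for $j\le\nu$, the earliest possible time of the $j$th transmission is $T\tau_j+O(1)$, and one schedule attains all of these times. Apply Lemmas 3 and 4, placing transmission $\nu+1$ on the direct link. $\square$

For integer $\kappa$ and the worst phase $k_0=q-1$, the exponent is $\alpha_{\kappa+1}+\alpha_{\kappa+3}+\cdots$. Doubling $g$ instead would give $\frac12(\alpha_{\kappa+1}+\alpha_{\kappa+2}+\cdots)$, which is never larger.

## 4. Rationing Tokens among Several Disturbances

A second disturbance may arrive before the bucket has refilled. The next theorem describes how the savings must then be divided.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold.*

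1. *Let $\nu\ge\kappa_1\ge\dots\ge\kappa_K\ge0$ be integers with $\sum_i\kappa_i\le\kappa$. Then one controller achieves*
$$J_i\le i^2T^Ce^{2TE(\kappa_i)}\quad\text{for all }i\le K.$$
2. *Let $\rho_1,\dots,\rho_K\ge0$ be real numbers with $\sum_i\rho_i\ge\kappa$. Then every controller has*
$$J_i\ge T^{-C}e^{2TE(\rho_i)}\quad\text{for at least one }i\le K.$$

*Proof.* 1) The controller recovers $w(k)$ from (1). Let $0=\theta_1<\theta_2<\dots$ be the disturbance times, and set $\kappa_i=0$ for $i>K$. Transmissions take place only on the grid $\{\lceil jT\rceil:j\ge1\}$ and in the bursts $\theta_i,\dots,\theta_i+\kappa_i-1$.

Unrolling (2) shows that the TS holds if every interval of $L$ instants contains at most $L/T+b/c$ transmissions, and at most $L/T+\kappa$ if it starts at $0$. An interval starting at $0$ contains at most $L/T$ grid instants and $\sum_i\kappa_i\le\kappa$ burst instants. Any other interval contains at most $L/T+1$ grid instants and $(\sum_i\kappa_i-1)_+$ burst instants, because it misses time $0$. Since $\max\{1,\kappa\}\le b/c$, the TS holds.

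Assign to disturbance $i$ its burst, the next $\nu-\kappa_i$ grid instants, and the first grid instant at least $C_1\log T$ after those. These instants are known at time $\theta_i$. Counted from $\theta_i$, they satisfy $t_j\le(j-\kappa_i)_+T+\nu$ for $j\le\nu$, and $t_{\nu+1}=O(T)$. Lemma 4 provides a response to this disturbance alone, with cost at most $T^Ce^{2TE(\kappa_i)}$.

The controller applies the sum of these responses, which may share transmissions. The plant is linear, $\sqrt J$ is a norm of the trajectory, and $E(\kappa_1)\le\dots\le E(\kappa_i)$. The triangle inequality gives the claim.

2) Take $C$ from Lemma 3 and suppose that all $K$ inequalities fail. We construct disturbances one at a time, starting at $\theta_1=0$.

At time $\theta_i$, apply the disturbance of Lemma 3 for the current state and held input. Consider the continuation without further disturbances. Its total cost is at most $J_i<T^{-C}e^{2TE(\rho_i)}$. By Lemma 3, there must be a time $\theta_{i+1}>\theta_i$ with
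$$\beta(\theta_{i+1})<\beta(\theta_i)-\rho_ic.$$
By causality, a new disturbance at $\theta_{i+1}$ does not alter $\beta(\theta_{i+1})$, so the construction can continue. After $K$ steps,
$$\beta(\theta_{K+1})<c\Big(\kappa-\sum_i\rho_i\Big)\le0,$$
which contradicts (2). $\square$

Fix $\kappa$ and integers $\nu\ge\kappa_1\ge\dots\ge\kappa_K\ge1$, and let $T\to\infty$. By Theorem 3, the bounds $\log J_i\le2TE(\kappa_i)+o(T)$ are simultaneously achievable if and only if
$$\kappa_1+\dots+\kappa_K\le\kappa.$$
For necessity, take $\rho_i=\kappa_i\kappa/\sum_j\kappa_j$ and use that $E$ is strictly decreasing on $[0,\nu]$.

**Corollary 3.** *Suppose that Assumptions 1 and 2 hold.*

1. *For every $K\ge1$,*
$$T^{-C}e^{2TE(\kappa/K)}\le\inf_{\text{controllers}}J_K\le K^2T^Ce^{2TE(\lfloor\kappa/K\rfloor)}.$$
2. *For every $C_0>0$, there is a $C_0'$ with the following property. If $\kappa\le\nu$, then every controller with $J_1\le T^{C_0}e^{2TE(\kappa)}$ has $J_2\ge T^{-C_0'}e^{2TE(0)}$.*

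*Proof.* For the first part, take $\rho_i=\kappa/K$ and $\kappa_i=\min\{\lfloor\kappa/K\rfloor,\nu\}$, and use $J_i\le J_K$.

For the second, let $\rho_2=C_3(\log T)/T$, where $2\alpha_\nu C_3>C+C_0$ and $C$ is the constant of Theorem 3(2). If $\kappa\ge\rho_2$, put $\rho_1=\kappa-\rho_2$. Then $E(\rho_1)\ge E(\kappa)+\alpha_\nu\rho_2$, which excludes $i=1$ in Theorem 3(2). Hence, $J_2\ge T^{-C}e^{2TE(\rho_2)}$. If $\kappa<\rho_2$, the same bound follows from Theorem 1. Finally, $E(\rho_2)\ge E(0)-\alpha_1\rho_2$. $\square$

**Remark 2.** The second part applies to the rollout controller of Corollary 1 if $\sigma b^2$ is at most polynomial in $T$. For $\kappa\le\nu$, this controller has the optimal exponent against one disturbance, but only the exponent of an empty bucket against two. To do better, a controller must hold tokens back during the transient as well.

## 5. Nonlinear Plants with Constraints

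Consider $x(k+1)=f(x(k),u(k))$, where $f$ is continuously differentiable, $f(0,0)=0$, and $(A,B)$ is the Jacobian at the origin. Call $x(0)$ *recoverable* if, starting from $u(-1)=0$, some input fulfills the TS, keeps $\|x(k)\|,\|u(k)\|\le\eta$ for all $k$, and drives $(x,u)$ to zero. Let $r$ be the radius of the largest open ball around the origin that consists of recoverable states.

**Theorem 4.** *Suppose that $(A,B)$ satisfies Assumptions 1 and 3. For every $\varepsilon>0$, there is an $\eta_0>0$ such that for every $\eta\in(0,\eta_0]$ and all sufficiently large $T$, uniformly in $b$ and $\kappa$,*
$$|\log r+TE(\kappa)|\le\varepsilon T.$$

*Proof.* We first extend Lemma 2 to time-varying systems, and then bound $r$ from both sides.

*Step 1: time-varying systems.* Use real coordinates with $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n,A_s)$. Consider
$$x(k+1)=A(k)x(k)+B(k)u(k),\qquad\|A(k)-A\|,\ \|B(k)-B\|\le\delta,\tag{13}$$
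with $\delta$ small, and put $A(k)=A$ for $k<0$.

As in the standard roughness argument for exponential dichotomies, there are rows $P_i(k)=\mathbf e_i^\top+O(\delta)$ and numbers $\lambda_i(k)=\lambda_i+O(\delta)$ with
$$P_i(k+1)A(k)=\lambda_i(k)P_i(k),\qquad P_i(k)\mathbf e_i=1,\qquad k\in\mathbb I.$$
Indeed, the linearization of this equation maps $(P',\lambda')$ with $P'\mathbf e_i=0$ to $P'(k+1)A-\lambda_iP'(k)-\lambda'(k)\mathbf e_i^\top$. This map is invertible on bounded two-sided sequences, since no other eigenvalue has modulus $|\lambda_i|$. The implicit function theorem thus applies.

For $i\ge2$ and $k<0$, we have $P_i(k)\mathbf e_1=(\lambda_1/\lambda_i(k))P_i(k+1)\mathbf e_1$. Boundedness as $k\to-\infty$ forces $P_i(0)\mathbf e_1=0$. Stacking the rows into $P(k)$, we obtain
$$P(0)\mathbf e_1=\mathbf e_1.\tag{14}$$

Let $\Lambda(k)=\operatorname{diag}(\lambda_i(k))$, and let $G(k)=G+O(\delta)$ be the bounded solution of
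$$\Lambda(k)G(k)=G(k+1)+P(k+1)B(k).$$
Then $z(k)=P(k)x(k)+G(k)u(k-1)$ satisfies $z(k+1)=\Lambda(k)(z(k)+G(k)d(k))$. In a suitable norm and with some $\vartheta<1$,
$$\|x_s(k+1)\|\le\vartheta\|x_s(k)\|+C\big(\|z(k)\|+\|u(k)\|+\|u(k-1)\|\big).$$
Hence, (6) and the analogue of (7) hold with
$$v_p=\big(\Lambda(s_p-1)\cdots\Lambda(0)\big)^{-1}G(s_p)\mathbf e_{l_p}.$$

Define $D_0$ and $D_1$ with $\prod_{k=0}^{s-1}\lambda_i(k)$ in place of $\lambda_i^s$. In (8), quotients with equal index sets remain one. The others change by $O(\delta)$ and remain bounded in modulus by some $\vartheta<1$. A product of $h$ such quotients changes by at most $Ch\vartheta^{h-1}\delta=O(\delta)$, uniformly in $h$. By Assumption 3, $|D_0|$ and $|D_1|$ thus remain bounded away from zero. The proof of Lemma 2 now gives (9) and (10), with each factor $(2+s)^{\pm C}$ replaced by $(Ce^{C\delta s})^{\pm1}$.

Fix $\delta$ small in terms of $\varepsilon$ and the plant. Choose $\eta_0\le1$ so that the Jacobian of $f$ is within $\delta$ of $(A,B)$ on the constraint set.

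*Step 2: lower bound on $r$.* Let $\|x(0)\|\le e^{-T(E(\kappa)+\varepsilon)}$, and use the admissible times $t_1^*,\dots,t_\nu^*,t_\nu^*+q$. For any system (13), the matrix $H$ of Lemma 4 has norm at most $Ce^{(C\delta-a_n)T}$. For large $T$, there is therefore exactly one bounded trajectory from $x(0)$ whose input has the form used in that lemma. It converges to zero and is bounded by
$$Ce^{C\delta T+TE(\kappa)}\|x(0)\|\le\eta.$$

Let $\mathcal K$ be the set of all sequences $(\tilde x,\tilde u)$ that obey the constraints. It is convex and compact in the product topology. Each element defines a system (13) through
$$[A(k)\ \ B(k)]=\int_0^1Df\big(s\tilde x(k),s\tilde u(k)\big)\,ds.$$
Map the element to the trajectory just described. This maps $\mathcal K$ into itself. By uniqueness of that trajectory, the map has a closed graph and is therefore continuous. The Schauder–Tychonoff theorem gives a fixed point, which is a trajectory of the nonlinear plant. Hence, $x(0)$ is recoverable.

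*Step 3: upper bound on $r$.* Let $\xi\mathbf e_1$ and $\xi'\mathbf e_1$ be recoverable with schedules that share $t_1,\dots,t_\nu$. The difference of the two trajectories is bounded and solves a system (13), obtained by averaging $Df$ along the segments between them. Its schedule is the union of the two schedules, and (14) gives $z(0)=(\xi-\xi')\mathbf e_1$. Multiplying (6) by the last row of $W^{-1}$ yields
$$|\xi-\xi'|\le Ce^{C\delta t_\nu-\Phi(t)}\le Ce^{-(1-C\delta)\Phi(t)}.$$
Every admissible tuple has $\Phi(t)\ge TE(\kappa)-C$, and at most $(1+\phi/\alpha_\nu)^\nu$ tuples have $\Phi(t)\le\phi$. Summing over tuples, the recoverable values of $\xi$ have outer measure at most $T^Ce^{-(1-C\delta)TE(\kappa)}$. They include an interval of length $r/C$. Since $E(\kappa)\le E(0)$, the claim follows for large $T$. $\square$

## 6. Examples

First, consider a controllable single-input plant with eigenvalues $4$, $3$ and $2$. By Lemma 1, all assumptions hold. The table lists the optimal disturbance cost up to polynomial factors and the optimal set point cost up to $O(\log T)$.

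| Saved credits $\kappa$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| One disturbance | $576^T$ | $36^T$ | $4^T$ | at most polynomial | bounded |
| Set point change | $4T\bar\ell$ | $3T\bar\ell$ | $2T\bar\ell$ | $T\bar\ell$ | bounded |

With two credits, a controller that attains $4^T$ against one disturbance incurs at least $576^T$ against two, again up to polynomial factors. Spending one credit per disturbance guarantees $36^T$ in both cases.

The second example shows that Assumption 2 cannot be replaced by controllability. Let $A=\operatorname{diag}(4,2,-2)$, $B=[1\ 1\ 1]^\top$ and $\kappa=0$. The formula of Theorem 1 would give $256^T$. Choose admissible times $t_j=jT+O(1)$ with $t_1,t_2$ even and $t_3$ odd. For $\|z\|\le1$, the equation $W\mathbf d=z$ implies
$$2^{-t_3}d_3=O(1),\qquad2^{-t_1}d_1+2^{-t_2}d_2=O(1),\qquad4^{-t_1}d_1+4^{-t_2}d_2=O(1).$$
Hence, $\|W^{-1}\|=O(8^T)$. The construction of Lemma 4, with $t_4$ a sufficiently large constant multiple of $q$, has cost $O(T\,64^T)$. A resonance between sampling times and eigenvalues can thus lower the cost exponentially.

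## 7. Summary and Outlook

For nonresonant unstable linear plants without eigenvalues on the unit circle, we determined how the optimal cost at low rates depends on the bucket level. Saved tokens remove unstable eigenvalues from the cost exponent after a disturbance, and they shorten the dead time of a set point change. A level of $(\lceil n/m\rceil+1)c$ tokens keeps both costs bounded at every rate. Against several disturbances, the savings must be divided. Under uniform nonresonance and small constraint sets, the same exponent describes the recoverable region of a nonlinear plant.

Some cases remain open. For $K\ge2$, the two exponents in Corollary 3(1) differ when $\kappa/K<\nu$ is not an integer. The bounds of Theorem 2 differ by up to $T\bar\ell$ when $m$ does not divide $n$. Finally, the second example shows that a formula for all resonant plants would have to depend on more than the moduli of the eigenvalues.
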